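# On existence of polynomial solutions of strictly feasible convex programs over compact parameter sets: a direct proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bliman and Prieur proved that a strict convex conic inequality with continuous data, feasible at every point of a compact parameter set in $\mathbb{R}^m$, has a solution which is *polynomial* in the parameters. We give a short proof from first principles. Locally valid constant solutions are taken as the coefficients of a Bernstein polynomial, and convexity, together with the variance of the binomial law, shows that this polynomial is a solution. No intermediate continuous solution is constructed, and neither a selection theorem nor the Weierstrass theorem is invoked.

## 1 Introduction

When the data of a convex program depend upon parameters and the decision may adapt to them, the unknown is a function. In computations one usually restricts this function to be a polynomial. Bliman [2] showed that the restriction loses nothing for strict linear matrix inequalities (LMIs) depending continuously upon a parameter in a compact set. Bliman and Prieur [3] extended the result to strict convex conic inequalities. Their theorem, recalled below as Theorem 1, is the subject of this note.

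The proofs known to us have *two* stages: they produce a continuous solution, and then approximate it by the Weierstrass theorem. In [2, 3], the first stage consists in finding a uniform feasibility margin, proving that a set-valued map is lower semicontinuous, and applying Michael's selection theorem [9]. For LMIs, Gusev [5] states that the continuous solutions form a nonempty open set, and concludes by density.

The shortest version that we know replaces Michael's theorem by the classical gluing argument found in Browder [4]. One covers the parameter set by finitely many open sets carrying constant solutions, and glues these constants with a subordinate partition of unity. One then checks by compactness that small uniform perturbations of the resulting function are still solutions, and applies the Weierstrass theorem. This is brief, but it delegates the construction of the polynomial to a result which is itself a special case of Theorem 1: take the inequality $|x-f(\delta)|-\varepsilon<0$, with $f$ continuous.

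We show that the two stages are unnecessary. The finite covering already provides a function with finitely many values, in general discontinuous, and *its Bernstein polynomials of large degree are solutions*. The reason is that the quantity to be estimated is the value of the constraint, and not the distance to some other solution. The gluing, the perturbation argument and the appeal to an approximation theorem all disappear. What remains has the same two steps as Bernstein's proof of the special case above: a quadratic bound obtained by compactness, and an average.

The tools are classical. The binomial average is due to Bernstein [1], and merging a local and a global bound into one quadratic bound is the device used in the proof of Korovkin's theorem [7]. These ideas were carried over to continuous set-valued maps with compact convex values in [10, 6]. The Bernstein basis is also used to compute solutions of parameter-dependent LMIs, see e.g. [11]. Our contribution is to apply these devices to the constraint itself, starting from pointwise feasibility alone. We have not found this argument in the literature.

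The statements are given in Section 2 and proved in Section 3. The new proof is in Section 3.1. For completeness, the two companion results of [3] are also derived, by standard arguments.

## 2 Existence of polynomial and smooth solutions

Let $\mathcal{C}\subset\mathbb{R}^n$ be a proper cone (closed, convex, pointed, with nonempty interior). We write $u\leq_{\mathcal{C}}v$ if $v-u\in\mathcal{C}$, and $u<_{\mathcal{C}}v$ if $v-u\in\operatorname{int}\mathcal{C}$. Recall that $u\leq_{\mathcal{C}}v<_{\mathcal{C}}0$ implies $u<_{\mathcal{C}}0$. The Euclidean norm is denoted by $|\cdot|$.

Fix a vector $e\in\operatorname{int}\mathcal{C}$. Then

$$\text{for any bounded } V\subset\mathbb{R}^n,\ \text{there is } M>0 \text{ such that } v\leq_{\mathcal{C}}Me \text{ for all } v\in V, \tag{1}$$

because $e-v/M\in\mathcal{C}$ for all $v\in V$ when $M$ is large.

A map $G(x,\delta)$ with values in $\mathbb{R}^n$ is *$\mathcal{C}$-convex in $x$* if, for every $\delta$ and every finite convex combination $\sum_k\lambda_kx_k$,

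$$G\Big(\sum_k\lambda_kx_k,\delta\Big)\leq_{\mathcal{C}}\sum_k\lambda_kG(x_k,\delta). \tag{2}$$

By induction, this is equivalent to the usual condition on two points.

The main result is the following.

**Theorem 1** (Bliman and Prieur [3]). *Let $K\subset\mathbb{R}^m$ be compact, and let $G:\mathbb{R}^p\times K\to\mathbb{R}^n$ be continuous and $\mathcal{C}$-convex in $x$. Suppose that*

$$\forall\delta\in K,\ \exists x\in\mathbb{R}^p,\quad G(x,\delta)<_{\mathcal{C}}0. \tag{3}$$

*Then some polynomial map $x^*:\mathbb{R}^m\to\mathbb{R}^p$ satisfies*

$$\forall\delta\in K,\quad G(x^*(\delta),\delta)<_{\mathcal{C}}0.$$

The proof gives $x^*$ by the explicit formula (7), with a degree expressed in terms of a finite covering. It uses the continuity of $G$ only in $\delta$, for fixed $x$, so the topology of the decision space plays no role.

The corresponding statement on worst-case optimal values is as follows, with the convention $\inf\emptyset=+\infty$.

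**Corollary 2** ([3]). *Let $K\subset\mathbb{R}^m$ be compact, let $G:\mathbb{R}^p\times K\to\mathbb{R}^n$ be continuous and $\mathcal{C}$-convex in $x$, and let $g:\mathbb{R}^p\times K\to\mathbb{R}$ be continuous and convex in $x$. Denote by $\mathcal{P}$ the set of polynomial maps $x^*$ such that $G(x^*(\delta),\delta)<_{\mathcal{C}}0$ for all $\delta\in K$. Then*

$$\sup_{\delta\in K}\ \inf\{g(x,\delta)\ :\ x\in\mathbb{R}^p,\ G(x,\delta)<_{\mathcal{C}}0\}=\sup_{\delta\in K}\ \inf_{x^*\in\mathcal{P}}\ g(x^*(\delta),\delta).$$

On open parameter sets, one obtains smooth solutions.

**Theorem 3** ([3]). *Let $\Omega\subset\mathbb{R}^m$ be open, and let $G:\mathbb{R}^p\times\Omega\to\mathbb{R}^n$ be continuous and $\mathcal{C}$-convex in $x$. Suppose that (3) holds with $\Omega$ in place of $K$. Then some $C^\infty$ map $x^*:\Omega\to\mathbb{R}^p$ satisfies $G(x^*(\delta),\delta)<_{\mathcal{C}}0$ for all $\delta\in\Omega$.*

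## 3 Proof of the results

### 3.1 Proof of Theorem 1

After a translation and a dilation of the parameters, we may assume that $K\subset Q=[0,1]^m$.

**A quadratic bound.** For each $s\in Q$, there are $x_s\in\mathbb{R}^p$ and $r_s>0$ such that

$$G(x_s,\delta)\leq_{\mathcal{C}}-r_se\quad\text{for all }\delta\in K\text{ with }|\delta-s|\leq 2r_s. \tag{4}$$

Indeed, if $s\in K$, choose $x_s$ with $G(x_s,s)<_{\mathcal{C}}0$; by continuity, any small enough $r_s$ will do. If $s\notin K$, take $x_s=0$; the condition is void for small $r_s$.

Cover $Q$ by finitely many open balls $B(s,r_s)$, $s\in S$, and let $r$ be the smallest of their radii. Each $G(x_s,\cdot)$ is bounded on $K$, so (1) gives $M>0$ such that $G(x_s,\delta)+re\leq_{\mathcal{C}}Me$ for all $s\in S$ and $\delta\in K$. For $t\in Q$, pick $s\in S$ with $t\in B(s,r_s)$ and put $y(t)=x_s$. Then

$$G(y(t),\delta)\leq_{\mathcal{C}}\Big(\frac{M}{r^2}\,|t-\delta|^2-r\Big)e\quad\text{for all }t\in Q,\ \delta\in K. \tag{5}$$

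If $|t-\delta|\leq r$, this follows from (4), since then $|\delta-s|\leq 2r_s$. If $|t-\delta|>r$, it follows from the choice of $M$.

**An average.** Take an integer $N>mM/(4r^3)$. For $k\in\{0,\dots,N\}^m$, let

$$b_k(\delta)=\prod_{i=1}^m\binom{N}{k_i}\delta_i^{k_i}(1-\delta_i)^{N-k_i}.$$

For $\delta\in Q$, these numbers form the joint law of $m$ independent binomial variables, with means $N\delta_i$ and variances $N\delta_i(1-\delta_i)\leq N/4$. Hence

$$b_k(\delta)\geq0,\qquad\sum_kb_k(\delta)=1,\qquad\sum_kb_k(\delta)\,\Big|\frac kN-\delta\Big|^2\leq\frac{m}{4N}. \tag{6}$$

Define the polynomial

$$x^*(\delta)=\sum_kb_k(\delta)\,y(k/N). \tag{7}$$

For every $\delta\in K$, inequalities (2), (5) and (6) give

$$G(x^*(\delta),\delta)\ \leq_{\mathcal{C}}\ \sum_kb_k(\delta)\,G\big(y(k/N),\delta\big)\ \leq_{\mathcal{C}}\ \Big(\frac{mM}{4Nr^2}-r\Big)e\ <_{\mathcal{C}}\ 0.$$

Theorem 1 is proved. ∎

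### 3.2 Proof of Corollary 2

Call $\gamma$ the left-hand side and $\gamma^*$ the right-hand side. Every element of $\mathcal{P}$ is feasible at every $\delta\in K$, so $\gamma\leq\gamma^*$. This settles the case $\gamma=+\infty$.

Otherwise, let $c>\gamma$ be real. For each $\delta\in K$, some $x$ satisfies both $G(x,\delta)<_{\mathcal{C}}0$ and $g(x,\delta)<c$. Theorem 1, applied to the map $(G,g-c)$ and the proper cone $\mathcal{C}\times[0,+\infty)$, provides $x^*\in\mathcal{P}$ with $g(x^*(\delta),\delta)<c$ on $K$. Thus $\gamma^*\leq c$ for every $c>\gamma$, and so $\gamma^*\leq\gamma$. ∎

### 3.3 Proof of Theorem 3

Here the classical gluing argument [4] suffices. We use the existence of smooth partitions of unity [8, Theorem 2.23]: for any open covering $(U_a)$ of $\Omega$, there are $C^\infty$ functions $\psi_a:\Omega\to[0,1]$ with sum $1$, whose supports form a locally finite family and satisfy $\operatorname{supp}\psi_a\subset U_a$.

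Apply this to the open sets $U_a=\{\delta\in\Omega:G(a,\delta)<_{\mathcal{C}}0\}$, $a\in\mathbb{R}^p$, which cover $\Omega$ by assumption. The locally finite sum $x^*(\delta)=\sum_a\psi_a(\delta)\,a$ is $C^\infty$. By (2) and the convexity of $\operatorname{int}\mathcal{C}$,

$$G(x^*(\delta),\delta)\leq_{\mathcal{C}}\sum_{a\,:\,\psi_a(\delta)>0}\psi_a(\delta)\,G(a,\delta)<_{\mathcal{C}}0\quad\text{for all }\delta\in\Omega.$$

Theorem 3 is proved. ∎
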